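# Convex penalties keeping a generalized 2-means on the axis of a spherical mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized 2-means replaces the squared distance of the 2-means by a penalty $\Omega$ of the distance. Ruwet and Haesbroeck conjectured that, under a mixture of two translates of a spherically symmetric unimodal density, its population centers lie on the line through the two locations. In this paper, the conjecture is settled for every convex and strictly increasing penalty satisfying a doubling condition. It holds in dimension $p\ge2$ if and only if $\Omega''(r)+(p-1)\Omega'(r)/r$ is non-increasing. In particular, it holds for the 2-medoids and for Huber's penalty, and it holds for $r^q$, $q\ge1$, exactly when $q\le2$. When the condition fails, a balanced mixture with a smooth and compactly supported density is constructed under which every optimal pair of centers has error rate exactly $1/2$. The positive result extends to arbitrary distributions of the locations and, under further assumptions on the penalty, the density and the dimension spanned by the locations, to more than two centers.

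*Keywords:* Cluster analysis, Error rate, Generalized $k$-means, Location mixture, Principal points, Principal subspace theorem.

## 1. Introduction

When the data come from a mixture, a clustering method can be judged by its ability to recover the components. If these are translates of one spherically symmetric distribution, all the information on the membership of an observation is carried by its projection on the affine space spanned by the locations. A basic requirement is then that the cluster centers belong to that space.

For the quadratic penalty, the optimal centers are the principal points of Flury (1990), and results on their position are known as principal subspace theorems. Tarpey et al. (1995) treated elliptical distributions. For location mixtures of spherically symmetric distributions, the case of two centers is due to Yamamoto and Shinozaki (2000), with extensions by Kurata (2008) and Matsuura and Kurata (2010). Kurata and Qiu (2011) and Matsuura and Kurata (2011) considered more centers. The quadratic case is special because the squared distance splits into a part along a subspace and a part orthogonal to it.

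Other penalties are of interest in robust statistics, since a bounded derivative leads to bounded influence functions (García-Escudero and Gordaliza, 1999). Ruwet and Haesbroeck (2013) studied the error rate of the resulting generalized 2-means. Their Conjecture 1, supported by simulations, states that under a two-component spherical mixture the centers lie on the axis joining the two locations, whatever the penalty. To our knowledge, no proof has been published even for the 2-medoids.

The purpose of this paper is to find exactly how far that statement extends among convex, strictly increasing penalties satisfying a doubling condition. It is true for all spherical unimodal components and all mixing proportions if and only if the Laplacian of $x\mapsto\Omega(\|x\|)$ is non-increasing along rays. For any other penalty of this class, there is a balanced mixture under which the clusters are independent of the true groups.

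The sufficiency proof rests on a formula for the second derivative of the objective function under a rotation of the centers. It involves integrals over the walls between clusters, in the spirit of the formulas used for the Kneser–Poulsen problem by Csikós (1998) and Bezdek and Connelly (2002). The counterexample starts from the known fact that a remote mass can capture a center (García-Escudero and Gordaliza, 1999). The additional work consists in controlling the direction in which that center leaves.

Throughout, $p\ge2$, $x\cdot y$ is the scalar product, $e_1=(1,0,\dots,0)^t$, and $B(m,R)$ is the open ball with center $m$ and radius $R$. A function on $\mathbb R^d$ is *radially non-increasing* if it is a non-increasing function of $\|x\|$.

Section 2 describes the procedure and the models. Section 3 gives the positive results and Section 4 the counterexample. They are combined in Section 5, where some particular penalties are examined, and Section 6 concludes. The proofs of Propositions 1 to 3 are in the Appendix.

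## 2. The generalized $k$-means procedure

A penalty $\Omega:[0,\infty)\to[0,\infty)$ is called *admissible* if it is convex and strictly increasing, $\Omega(0)=0$, and there is a constant $c_\Omega$ such that
$$\Omega(2r)\le c_\Omega\,\Omega(r)\qquad\text{for } r\ge1 .$$
A doubling condition of this kind already appears in the consistency theorem of Pollard (1981). The notation $\psi(s)=\Omega(\sqrt s)$ is used for the penalty as a function of the squared distance.

Let $Z$ have density $g(\|z\|^2)$ on $\mathbb R^p$, where the generator $g$ is non-increasing. Three nested models are considered:

**(G)** $X=M+Z$, where the random location $M$ is independent of $Z$;

**(M)** model (G) where $M$ takes the values $-\mu e_1$ and $\mu e_1$, $\mu>0$, with positive probabilities $\pi_1$ and $\pi_2$;

**(O)** model (M) with $\pi_1=\pi_2=1/2$.

The last two are the models of Ruwet and Haesbroeck (2013), the scale being absorbed in $g$. The affine hull of the support of $M$ is denoted by $V$. It is always assumed that $E\,\Omega(\|X\|)<\infty$, so that
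$$D(T)=E\,\Omega\big(\operatorname{dist}(X,T)\big)$$
is finite for every non-empty finite set $T$.

An *optimal $k$-set* is a minimizer of $D$ among sets with at most $k$ points. For $k=2$ it is called an *optimal pair*. The cluster $C_i$ of a center $t_i\in T$ consists of the points at least as close to $t_i$ as to any other center. An intersection $F_{il}=C_i\cap C_l$ of dimension $p-1$ is called a *wall*.

Optimal $k$-sets exist. Indeed, along a subsequence of a minimizing sequence each center converges or tends to infinity, and Fatou's lemma shows that the finite limits form an optimal set. An optimal $k$-set has exactly $k$ points and all its clusters have positive probability, because adding a new center in the support of $X$ strictly decreases $D$.

Under model (O), the *error rate* of a pair is the probability that an observation is assigned to the wrong component, for the better of the two ways of matching clusters with components. It is at most $1/2$.

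## 3. Position of the centers

### 3.1. A condition on the penalty

For an integer $d\ge1$, consider the condition

**(L$_d$)** $\ \Omega''(r)+\dfrac{d-1}{r}\,\Omega'(r)$ is a non-increasing function on $(0,\infty)$.

Derivatives are taken in the sense of distributions. The expression is the Laplacian of $\Omega(\|x\|)$ on $\mathbb R^d\setminus\{0\}$.

Condition (L$_1$) means that $\Omega'$ is concave. For an admissible penalty, Lemma 1 in the Appendix shows that (L$_d$) makes $\psi$ concave, so that $\Omega'(r)/r$ is non-increasing. Hence (L$_d$) implies (L$_{d+1}$).

### 3.2. Concavity along rotations

Since $g$ is non-increasing, $Z$ is distributed as $RU$, where $U$ is uniform on the unit ball and $R>0$ is independent of $U$. It is therefore natural to start with one uniform ball.

Let $T=\{t_1,\dots,t_k\}$ be contained in a linear subspace $\mathcal E$ of dimension $j$, with $1\le j\le p-1$. Take unit vectors $u\in\mathcal E$ and $e\perp\mathcal E$, a vector $y\in\mathcal E$ orthogonal to $u$, and $\rho,R>0$. For $|\theta|\le\rho$, put
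$$m(\theta)=y+\theta u+\sqrt{\rho^2-\theta^2}\;e,\qquad H_R(\theta)=\int_{B(m(\theta),R)}\Omega\big(\operatorname{dist}(x,T)\big)\,dx. \tag{1}$$
The center of the ball thus runs through a half-circle, parametrized by its coordinate along $u$.

**Proposition 1.** *Let $\Omega$ be admissible and assume one of the following:*

*(a) $k=2$, the origin belongs to the segment $[t_1,t_2]$, and (L$_p$) holds;*

*(b) (L$_{p-j}$) holds.*

*Then $H_R$ is concave on $[-\rho,\rho]$. If, in addition, $B(m(0),R)$ meets a wall $F_{il}$ with $u\cdot t_i\ne u\cdot t_l$, then $H_R$ is not affine on any neighborhood of $0$.*

The second derivative of $H_R$ is a sum of integrals over the clusters and over the walls. In case (b), each of them has the required sign. In case (a), a cluster may contribute with the wrong sign, and the main step is to show that the wall compensates for it.

### 3.3. A principal subspace theorem

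A concave function with a minimum at an interior point of an interval is constant. This leads to the following result.

**Proposition 2.** *Let $\Omega$ be admissible and consider model (G) with $1\le\dim V\le p-1$.*

*(a) If (L$_p$) holds, every optimal pair is contained in $V$.*

*(b) Let $k\ge2$ and let $T$ be an optimal $k$-set whose affine hull has dimension $j\le\dim V$. If $g$ is positive everywhere and (L$_{p-j}$) holds, then $T\subset V$.*

The inequality $j\le\dim V$ is necessary for $T\subset V$, and it is automatic when $k\le\dim V+1$. Thus, for such $k$, for a positive generator and for an admissible penalty with concave derivative, all optimal $k$-sets lie in $V$. No separation of the locations is required.

## 4. Error rate when the condition fails

The next result shows that (L$_p$) cannot be weakened in Proposition 2(a), even for two components with equal weights and bounded support.

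**Proposition 3.** *Let $\Omega$ be an admissible penalty which does not satisfy (L$_p$). There is a model (O) in $\mathbb R^p$, with an infinitely differentiable and compactly supported density, under which every optimal pair is contained in the hyperplane $\{x_1=0\}$. No optimal pair is then contained in the first axis, and each one has error rate $1/2$.*

*If $\psi$ is not concave, the model can moreover be chosen with an arbitrarily small Bayes error rate.*

In the construction, $Z$ is a mixture of a fixed core and of a halo of large radius $L$. The halo captures one center and pushes the other in the opposite direction. Its weight is tuned so that this force has a finite, non-zero limit as $L\to\infty$.

In that limit the halo favors no direction, so the remaining center moves in the direction where the cores resist least. When (L$_p$) fails, the core can be chosen so that this direction is orthogonal to the axis. A symmetry argument makes the orthogonality exact for finite $L$.

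## 5. Characterization and particular penalties

**Proposition 4.** *For $p\ge2$ and an admissible penalty $\Omega$, the following statements are equivalent:*

*(i) $\Omega$ satisfies (L$_p$);*

*(ii) under every model (M) in $\mathbb R^p$, every optimal pair lies on the first axis;*

*(iii) under every model (O) in $\mathbb R^p$, some optimal pair lies on the first axis;*

*(iv) under every model (O) in $\mathbb R^p$, some optimal pair has error rate smaller than $1/2$.*

*Proof.* Proposition 2(a) shows that (i) implies (ii), which implies (iii). A pair on the axis separates the clusters by a hyperplane $\{x_1=c\}$, and its error rate under (O) is
$$\tfrac12-\tfrac12\,P(c-\mu<Z_1<c+\mu).$$
The support of $Z_1$ is an interval, and $(c-\mu,c+\mu)$ meets it because both clusters have positive probability. Hence (iii) implies (iv). Finally, (iv) implies (i) by Proposition 3. ∎

Statement (ii) is the conjecture of Ruwet and Haesbroeck (2013) for the penalty $\Omega$. Table 1 gives its status in some cases.

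Table 1: Dimensions $p\ge2$ in which the conjecture holds, for some admissible penalties.

| Penalty | Dimensions |
|---|---|
| $r^q$, $1\le q\le2$ (2-medoids for $q=1$) | all |
| Huber's penalty, $\sqrt{1+r^2}-1$, $\log\cosh r$ | all |
| $r^q$, $q>2$ | none |
| $(1+r^4)^{1/4}-1$ | none |
| $\Omega'(r)=r\,[\,d+(1+r^2)^{-d/2}\,]$, $d\ge3$ | $p\ge d$ |

In the first two rows, $\Omega'$ is concave. In the next two, $\psi$ is not concave, so the error rate can equal $1/2$ while the Bayes error rate is arbitrarily small. The fourth row shows that a bounded derivative does not prevent this. In the last row, the expression in (L$_p$) equals
$$pd+(p-d)(1+r^2)^{-d/2}+d\,(1+r^2)^{-d/2-1},$$
which is non-increasing exactly when $p\ge d$. Every dimension is therefore the threshold for some penalty.

Ruwet and Haesbroeck (2013, Proposition 2) computed the influence function of the error rate under the hypothesis that the centers are $\pm\tau e_1$. Under model (M), this hypothesis is now established, up to a translation along the axis, for all the penalties in the first two rows.

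## 6. Conclusion

Among admissible penalties, condition (L$_p$) decides whether the generalized 2-means finds the axis of every two-component spherical unimodal mixture. If it holds, the centers lie on the axis for all generators, weights and separations. If it fails, the procedure can be no better than a random assignment.

Some questions are not answered here. The characterization does not cover non-convex penalties or penalties violating the doubling condition. For $k\ge3$, condition (L$_{p-j}$) is only shown to be sufficient. Finally, Bayes optimality also depends on the position of the cut-off along the axis, and no claim is made about it. In the related case of the uniform distribution on two touching circles, Bodmann and George (2017) showed that the 2-means finds the axis but cuts it asymmetrically.

## Appendix

A *bump* is an infinitely differentiable, compactly supported and radially non-increasing probability density. The convolution of two non-negative, radially non-increasing functions is radially non-increasing, as one sees by writing both as mixtures of indicators of balls. A smooth radial function is a smooth function of $\|x\|^2$ (Whitney, 1943). Auxiliary notation is local to each proof.

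**Lemma 1.** *If $\Omega$ is admissible and satisfies (L$_d$), then $\psi$ is the locally uniform limit of smooth functions $\psi_n$ on $[0,\infty)$ such that $\chi_n=-\psi_n''$ satisfies*
$$\chi_n(s)\ge0,\qquad (d+2)\chi_n(s)+2s\chi_n'(s)\ge0, \tag{A.1}$$
$$2s\,\chi_n(s)\le\psi_n'(s). \tag{A.2}$$

*Proof.* The function $h(x)=\Omega(\|x\|)$ is convex on $\mathbb R^d$, so its Laplacian is a non-negative, locally finite measure. By (L$_d$), this measure is a radially non-increasing function plus, possibly, a non-negative mass at the origin.

Convolving $h$ with bumps of shrinking support gives smooth convex functions $h_n(x)=\psi_n(\|x\|^2)$. They converge locally uniformly to $h$ and have radially non-increasing Laplacians $2d\psi_n'(s)+4s\psi_n''(s)$, where $s=\|x\|^2$.

Differentiating in $s$ gives the second inequality in (A.1). It says that $s^{(d+2)/2}\chi_n(s)$ is non-decreasing, whence $\chi_n\ge0$. Convexity along a ray reads $2\psi_n'+4s\psi_n''\ge0$, which is (A.2). ∎

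**Lemma 2.** *Let $B=B(a,R)\subset\mathbb R^d$, $w(x)=R^2-\|x-a\|^2$ and $\ell(x)=\|x\|^2+w(x)$. Let $\chi$ be continuously differentiable on $[0,\infty)$ and satisfy (A.1). Then*
$$\int_B\big[\chi(\ell)+w\chi'(\ell)\big]dx\ge0. \tag{A.3}$$
*If $d\ge2$, then for every half-space $K$,*
$$\int_{B\cap K}\big[\chi(\ell)+w\chi'(\ell)\big]dx\ \ge\ -\frac12\int_{B\cap\partial K}\sqrt w\,\chi(\ell)\,dS. \tag{A.4}$$

*Proof.* Since $w$ vanishes on $\partial B$, both inequalities follow from the divergence theorem once a smooth vector field $v$ on the closed ball is found with
$$\sqrt w\,\|v\|\le\tfrac12,\qquad \chi(\ell)+w\chi'(\ell)+\operatorname{div}\big(w\chi(\ell)v\big)\ge0. \tag{A.5}$$
Put $z=x-a$, so that $\nabla w=-2z$ and $\nabla\ell=2a$. The left-hand side of the second inequality is
$$\chi(\ell)\,[1+\operatorname{div}(wv)]+w\kappa\,\chi'(\ell),\qquad\text{where }\kappa=1+2a\cdot v .$$

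If $\|a\|\ge R$, take $v=-a/(2\|a\|^2)$. Then $\kappa=0$, $\operatorname{div}(wv)=z\cdot a/\|a\|^2\ge-1$ and $\sqrt w\|v\|\le R/(2\|a\|)\le1/2$.

If $\|a\|<R$, then $\ell>0$. By (A.1), the second inequality in (A.5) holds as soon as
$$\kappa\ge0,\qquad 1+\operatorname{div}(wv)=\frac{(d+2)\,w\kappa}{2\ell}. \tag{A.6}$$
For $a=0$, the field $v=x/(2R^2)$ satisfies (A.6) and the bound in (A.5). Assume from now on that $0<\|a\|<R$.

*Definition of the field.* The following quantities are regarded as functions of $\ell\in[(R-\|a\|)^2,(R+\|a\|)^2]$:
$$b=\frac{\ell+R^2-\|a\|^2}{2},\qquad \Gamma=R^2\ell-b^2,\qquad S=\sqrt{R^2\ell-\zeta^2\Gamma}\quad(0\le\zeta\le1).$$
One has $b>\ell/2$. The function $\Gamma$ vanishes at the ends of the interval and is positive inside, and $S^2-b^2=(1-\zeta^2)\Gamma$. Let $\langle\cdot\rangle$ denote the average over $\zeta$ with density $(d+1)\zeta^d$, and define the smooth non-negative functions
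$$I=\Big\langle\frac1S\Big\rangle,\qquad \alpha=\Big\langle\frac{S+\zeta^2b}{2S(S+b)}\Big\rangle,\qquad \beta=\Big\langle\frac{(1-\zeta^2)\,\ell}{2S(S+b)}\Big\rangle .$$
The field is $v=\alpha(\ell)\,x+\beta(\ell)\,z$. By continuity, it suffices to check its properties where $\Gamma>0$.

The identity for $S^2-b^2$ gives $2\Gamma\alpha=R^2\ell I-b$ and $2\Gamma\beta=\ell(1-bI)$. Consequently,
$$2(b\alpha+R^2\beta)=1,\qquad 2(\ell\alpha+b\beta)=\ell I,\qquad 2(\alpha+\beta)=I+\frac{(\ell-b)(1-bI)}{\Gamma}. \tag{A.7}$$
As $\sqrt w\|x\|\le\ell/2\le b$ and $\sqrt w\|z\|\le R^2$, the first identity yields $\sqrt w\|v\|\le1/2$.

*Verification of (A.6).* One has
$$x\cdot z=b-w,\qquad z\cdot z=R^2-w,\qquad a\cdot x=\ell-b,\qquad a\cdot z=b-R^2 .$$
Hence $\kappa=1+2\alpha(\ell-b)+2\beta(b-R^2)=\ell I\ge0$. With primes denoting derivatives in $\ell$, and since $b'=1/2$,
$$-2z\cdot v=-1+2w(\alpha+\beta),\qquad \operatorname{div}v=(d-1)(\alpha+\beta)+\kappa' .$$
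It follows that
$$1+\operatorname{div}(wv)=w\,\big[(d+1)(\alpha+\beta)+I+\ell I'\big]. \tag{A.8}$$

To compute $I'$, write $\sqrt\ell\,I=\Theta(\xi)$, where $\xi=\Gamma/\ell=R^2-b^2/\ell$ and $\Theta(\xi)=\langle(R^2-\zeta^2\xi)^{-1/2}\rangle$. Integrating the $\zeta$-derivative of $\zeta^{d+1}(R^2-\zeta^2\xi)^{-1/2}$ over $[0,1]$ gives
$$(d+1)\Theta+2\xi\,\frac{d\Theta}{d\xi}=(d+1)\frac{\sqrt\ell}{b}.$$
Since $\xi'=-b(\ell-b)/\ell^2$, one gets
$$\frac I2+\ell I'=\sqrt\ell\;\frac{d\Theta}{d\xi}\,\xi'=-\frac{(d+1)(\ell-b)(1-bI)}{2\Gamma}.$$
By the third identity in (A.7), the bracket in (A.8) is then $(d+2)I/2=(d+2)\kappa/(2\ell)$, as required. ∎

**Proof of Proposition 1.** Apply Lemma 1, with $d=p$ in case (a) and $d=p-j$ in case (b). Until Step 4, replace $\psi$ by $\psi_n$ and drop the index $n$. Fix $|\theta|<\rho$ and write $m=m(\theta)$, $r=e\cdot m>0$, $B=B(m,R)$ and
$$w(x)=R^2-\|x-m\|^2,\qquad \ell_i(x)=\|x-t_i\|^2+w(x),\qquad \lambda_i=-2\,u\cdot t_i .$$
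The derivative of $\ell_i$ in the direction $e$ is $2r$. Because $e\perp\mathcal E$, the sets $B\cap C_i$ and $B\cap F_{il}$ are unions of chords of $B$ parallel to $e$.

*Step 1: first derivative.* The antisymmetric map $Ax=(e\cdot x)u-(u\cdot x)e$ satisfies $Am=r\,m'(\theta)$. The field $A(x-m)$ is divergence free and tangent to $\partial B$. For the locally Lipschitz function $h=\psi(\operatorname{dist}(\cdot,T)^2)$, this gives
$$rH_R'=\int_B\nabla h\cdot Am\,dx=\int_B\nabla h\cdot Ax\,dx=\sum_i\lambda_i\int_{B\cap C_i}(e\cdot x)\,\psi'(\|x-t_i\|^2)\,dx .$$
The functions $\psi(\|x-t_i\|^2)$ and $\psi(\ell_i)$ agree at both ends of each chord. Their derivatives along the chord, $2(e\cdot x)\psi'(\|x-t_i\|^2)$ and $2r\psi'(\ell_i)$, therefore have the same integral. Thus
$$H_R'=\sum_i\lambda_i\int_{B\cap C_i}\psi'(\ell_i)\,dx. \tag{A.9}$$

*Step 2: second derivative.* With the numbers $\lambda_i$ frozen, the right-hand side of (A.9) is a continuously differentiable function of $(m,t_1,\dots,t_k)$, by the Leibniz rule for moving polyhedra. It is invariant under simultaneous rotations of these points. So $rH_R''$ is its derivative when $m$ is fixed and each $t_i$ moves with velocity $-At_i=-\lambda_ie/2$.

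Under that motion, $\ell_i(x)$ has derivative $\lambda_i\,e\cdot x$. The wall $F_{il}$, on which $\ell_i=\ell_l$, moves out of $C_i$ with normal velocity $-(\lambda_i-\lambda_l)(e\cdot x)/(2\|t_i-t_l\|)$. Hence
$$rH_R''=\sum_i\lambda_i^2\int_{B\cap C_i}(e\cdot x)\psi''(\ell_i)\,dx-\sum_{\text{walls}}\frac{(\lambda_i-\lambda_l)^2}{2\|t_i-t_l\|}\int_{B\cap F_{il}}(e\cdot x)\psi'(\ell_i)\,dS ,$$
each wall being counted once. As $e\cdot x=r-\frac12\,e\cdot\nabla w$, an integration by parts along a chord gives $\int(e\cdot x)\phi(\ell_i)=r\int[\phi(\ell_i)+w\phi'(\ell_i)]$ for any smooth $\phi$. Therefore
$$H_R''=-\sum_i\lambda_i^2\int_{B\cap C_i}\big[\chi(\ell_i)+w\chi'(\ell_i)\big]dx-\sum_{\text{walls}}\frac{(\lambda_i-\lambda_l)^2}{2\|t_i-t_l\|}\int_{B\cap F_{il}}\big[\psi'(\ell_i)-w\chi(\ell_i)\big]dS. \tag{A.10}$$

*Step 3: sign.* We show that, in both cases,
$$H_R''\le-\sum_{\text{walls}}\frac{(\lambda_i-\lambda_l)^2}{12\,\|t_i-t_l\|}\int_{B\cap F_{il}}\psi'(\ell_i)\,dS. \tag{A.11}$$

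In case (a), $\lambda_1\lambda_2\le0$, so $\lambda_1^2+\lambda_2^2\le(\lambda_1-\lambda_2)^2$. Apply (A.4) to each half-space $C_i$, with the origin moved to $t_i$. With $\tau=\|t_1-t_2\|$, this gives
$$H_R''\le-\frac{(\lambda_1-\lambda_2)^2}{2\tau}\int_{B\cap F_{12}}\big[\psi'(\ell_1)-(w+\tau\sqrt w)\chi(\ell_1)\big]dS .$$
On the wall, $\ell_1\ge w+\tau^2/4$. From $\tau\sqrt w\le\frac38\tau^2+\frac23w$ one gets $w+\tau\sqrt w\le\frac53\ell_1$. By (A.2), the integrand is at least $\psi'(\ell_1)/6$.

In case (b), cut $B$ into slices parallel to $\mathcal E^\perp$. Each slice is a ball of dimension $p-j$ contained in a cluster $C_i$, and $w$ restricts to the function attached to this ball in Lemma 2. On the slice, $\ell_i=c+\|x^\perp\|^2+w$, where $c\ge0$ is constant and $x^\perp$ is the projection of $x$ on $\mathcal E^\perp$. The function $\chi(c+\cdot)$ still satisfies (A.1). By (A.3), the integrals over the clusters in (A.10) are non-negative. On the walls, $w\le\ell_i$ and (A.2) give $\psi'(\ell_i)-w\chi(\ell_i)\ge\psi'(\ell_i)/2$.

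*Step 4: limit.* By (A.11), the approximating functions are concave, and so is their uniform limit $H_R$.

Let $s_0$ bound all the $\ell_i$ on $B$, uniformly in $\theta$. By concavity, $\psi_n'(\ell_i)\ge\psi_n(s_0+1)-\psi_n(s_0)$, which has a positive limit. If $B(m(0),R)$ meets a wall with $\lambda_i\ne\lambda_l$, the area of $B(m(\theta),R)\cap F_{il}$ is bounded away from zero for $\theta$ near $0$. The right-hand side of (A.11) is then at most a negative constant on a fixed neighborhood of $0$, for all large $n$. The limit $H_R$ is strictly concave on that neighborhood. ∎

**Proof of Proposition 2.** Let $T$ be an optimal set as in (a) or (b), with $j=1$ in case (a).

*Step 1: the convex hull of $T$ meets $V$.* Put the origin in $V$ and suppose the contrary. Projecting on $V^\perp$ and separating, one finds a unit vector $e\perp V$ and $c>0$ such that $e\cdot t_i>c$ for all $i$.

Let $x^*$ be the reflection of $x$ in the hyperplane $\{e\cdot x=c\}$, and let $f(x)=E\,g(\|x-M\|^2)$ be the density of $X$. Then
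$$D(T)-D(T^*)=\int_{e\cdot x<c}\big[\Omega(\operatorname{dist}(x,T))-\Omega(\operatorname{dist}(x,T^*))\big]\,\big[f(x)-f(x^*)\big]\,dx .$$
The first factor is positive. The second is non-negative, because $M$ and $x$ are on the same side of the hyperplane, and its integral is $2P(e\cdot Z<c)-1>0$. This contradicts optimality.

*Step 2: a family of rotations.* Move the origin to a common point of $V$ and of the convex hull of $T$. The affine hull $\mathcal E$ of $T$ is now a linear space of dimension $j$. Suppose that $\mathcal E\not\subset V$, and let $P_V$ be the orthogonal projection on $V$.

Choose a unit vector $u\in\mathcal E$ minimizing $\|P_Vu\|$. Call $\theta_0<1$ this minimum and put $\mathcal E_0=\mathcal E\cap u^\perp$. The first order condition shows that $P_Vu\perp\mathcal E_0$. One can thus write
$$u=\theta_0v+\sqrt{1-\theta_0^2}\;e_0 ,$$
with unit vectors $v\in V$ and $e_0\perp V$, both orthogonal to $\mathcal E_0$. (If $\theta_0=0$, such a $v$ exists because $\dim\mathcal E_0<\dim V$.)

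For $|\theta|\le1$, let $Q_\theta$ be an orthogonal map fixing $\mathcal E_0$ pointwise and sending $u$ to $\theta v+\sqrt{1-\theta^2}\,e_0$. Put
$$\varphi(\theta)=D(Q_\theta T)=E\,\Omega\big(\operatorname{dist}(Q_\theta^tM+Z,T)\big).$$
Let $y$ be the projection of $M$ on $\mathcal E_0$ and $\rho^2=\|M\|^2-\|y\|^2$. The vector $Q_\theta^tM$ has norm $\|M\|$, and its projection on $\mathcal E$ is $y+\theta(v\cdot M)u$. Up to an orthogonal map fixing $\mathcal E$ pointwise, it is the point $m(\theta\,v\cdot M)$ of (1). Hence $\varphi$ is the average, over $M$ and $R$, of the functions
$$\theta\mapsto H_R(\theta\,v\cdot M)\big/\operatorname{vol}B(0,R). \tag{A.12}$$
These are constant if $v\cdot M=0$, and concave by Proposition 1 otherwise. Since $\varphi$ is minimal at the interior point $\theta_0$, it is constant. Almost all the functions (A.12) are therefore affine.

*Step 3: contradiction.* The support of $M$ spans $V$, so $P(v\cdot M\ne0)>0$. By Proposition 1, it suffices to show that, given such an $M$, the ball $B(m(0),R)$ meets a wall with $u\cdot t_i\neq u\cdot t_l$ with positive probability.

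In case (b), such a wall exists, because the numbers $u\cdot t_i$ are not all equal and any two clusters are linked by a chain of walls. As $g>0$, the variable $R$ is unbounded, and the claim follows.

In case (a), the only wall is a hyperplane $\{u\cdot x=c\}$, and the ball meets it when $R>|c|$. Since $\varphi$ is constant, $Q_0T$ is optimal, so both sides of its wall $\{e_0\cdot x=c\}$ have positive probability. As $e_0\cdot X=e_0\cdot Z$, this forces $P(R>|c|)>0$. ∎

**Proof of Proposition 3.**

*Step 1: the core.* We first find a random vector $Z_0$ with a bump density and $\mu>0$ such that the smooth function $\eta$ defined by $\eta(\|t\|^2)=E\,\Omega(\|Z_0-t\|)$ satisfies
$$\eta''(\mu^2)>0. \tag{A.13}$$

Convolve $\Omega(\|x\|)$ on $\mathbb R^p$ with bumps of shrinking support. If all the resulting functions had radially non-increasing Laplacians, (L$_p$) would follow by passing to the limit in the sense of distributions. So one of them, say $h$, satisfies $\partial_r\Delta h(R)>0$ for some $R>0$.

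Let the density of $Z_0$ be the convolution of the corresponding bump with the uniform density on $B(0,R)$. Then $\eta(\|t\|^2)$ is the mean of $h$ over $B(t,R)$. Applying $\Delta^2$ at $t=0$ and using the divergence theorem,
$$4p(p+2)\,\eta''(0)=\frac pR\,\partial_r\Delta h(R)>0 .$$
Thus (A.13) holds for small $\mu$.

If $\psi$ is not concave, another choice is made. Concavity is violated at three points $0<s_1<s_2<s_3$. If $Z_0$ has a bump density of sufficiently small radius, less than $\sqrt{s_1}$, then $\eta$ violates it at the same points. So (A.13) holds for some $\mu>\sqrt{s_1}$, and in that case $\|Z_0\|<\mu$.

*Step 2: a limit problem.* Let $M=\pm\mu e_1$ with equal probabilities, and
$$\Lambda(t)=E\,\Omega(\|M+Z_0-t\|)=\tfrac12\big[\eta(\|t-\mu e_1\|^2)+\eta(\|t+\mu e_1\|^2)\big].$$
This function is smooth, convex and even. The function $\eta(\|t\|^2)$ is convex and radial, so $\eta'\ge0$, and then $\eta'(\mu^2)>0$ by (A.13). The Hessian of $\Lambda$ at $0$, namely $2\eta'(\mu^2)I_p+4\mu^2\eta''(\mu^2)e_1e_1^t$, is therefore positive definite.

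Choose $r_0\in(0,\mu)$ such that $\eta''>0$ on $[(\mu-r_0)^2,(\mu+r_0)^2]$. By convexity, there is $c_0>0$ such that $\Lambda(t)-\Lambda(0)\ge c_0\|t\|$ for $\|t\|\ge r_0$. For $0<\gamma<c_0$, consider
$$J(t,e)=\Lambda(t)-\gamma\,e\cdot t,\qquad t\in\mathbb R^p,\ \|e\|=1 .$$
At a minimizer, $J<\Lambda(0)$, so $b=\|t\|$ lies in $(0,r_0)$ and $e=t/b$. On the sphere $\|t\|=b$,
$$\Lambda(t)=\tfrac12\big[\eta(b^2+\mu^2-2\mu\,e_1\cdot t)+\eta(b^2+\mu^2+2\mu\,e_1\cdot t)\big]$$
is an even and strictly convex function of $e_1\cdot t$. Every minimizer of $J$ thus satisfies
$$t=be,\qquad e\perp e_1,\qquad 0<b<r_0,\qquad \gamma=2b\,\eta'(b^2+\mu^2), \tag{A.14}$$
the last equation being the first order condition in $b$.

*Step 3: the halo.* For $L\ge1$, put $\Omega_L(r)=\Omega(Lr)/\Omega(L)$. These functions are convex. For integers $i\ge0$ they satisfy $\Omega_L(2^i)\le c_\Omega^i$ and, when $L\ge2^i$, $\Omega_L(2^{-i})\ge c_\Omega^{-i}$. Along some sequence $L\to\infty$, to which we restrict from now on, they converge locally uniformly to a convex and strictly increasing function $\Omega_\infty$.

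Let $W$ have a bump density $f_W$ which is positive exactly on $B(0,1)$. For $L\le\infty$, define
$$G_L(y,a)=E\,\Omega_L\big(\operatorname{dist}(W,\{y,y-a\})\big)=\int\Omega_L\big(\min(\|x\|,\|x+a\|)\big)f_W(x+y)\,dx .$$
Derivatives in $y$ fall on $f_W$. Hence, on $\{\|y\|\le3\}$, one has $\|\nabla_yG_L\|\le K:=c_\Omega^2\int\|\nabla f_W\|$. On the same set, $G_L(\cdot,a_L)\to G_\infty(\cdot,a)$ in $C^2$ whenever $a_L\to a$.

Fix $\delta>0$ with $\delta K<\min(c_0,\Omega(1))$. Let $Z$ be distributed as $Z_0$ with probability $1-\varepsilon$ and as $LW$ with probability $\varepsilon$, where
$$\frac{\varepsilon}{1-\varepsilon}=\frac{\delta L}{\Omega(L)}\le\frac{\delta}{\Omega(1)} .$$
The density of $Z$ is a bump, so $X=M+Z$ follows a model (O). Its objective function is given by
$$\frac{D(\{t,t-La\})}{1-\varepsilon}=E\,\Omega\big(\operatorname{dist}(M+Z_0,\{t,t-La\})\big)+\delta L\;E\,G_L\Big(\frac{t-M}{L},a\Big). \tag{A.15}$$

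Suppose that, for infinitely many $L$, some optimal pair is not contained in $\{x_1=0\}$. Write it as $\{t_L,t_L-La_L\}$, where $t_L$ is a center of smallest norm. Steps 4 to 6 derive a contradiction.

*Step 4: one center stays bounded and the other leaves.* For large $L$, the support of $X$ lies in the closed ball of radius $2L$ about the origin. So do both centers, since projecting an outside center on this ball would strictly decrease $D$. Thus $\|a_L\|\le4$ and $\|t_L-M\|\le3L$.

Let $\rho_0$ bound $\|M+Z_0\|$. Comparing in (A.15) the optimal pair with $\{0,-La\}$, for any $a$, gives
$$\Omega\big((\|t_L\|-\rho_0)_+\big)-\delta K\|t_L\|+\delta L\,\big[G_L(0,a_L)-G_L(0,a)\big]\le\Lambda(0)+2\delta K\mu .$$
Take $a=a_L$. Since $\Omega(r)\ge\Omega(1)r$ for $r\ge1$ and $\delta K<\Omega(1)$, the sequence $t_L$ is bounded. Along a subsequence, $t_L\to t_\infty$ and $a_L\to a_\infty$. Dividing the inequality by $L$ shows that $a_\infty$ minimizes $G_\infty(0,\cdot)$. Now $G_\infty(0,a)\le G_\infty(0,0)$, with strict inequality exactly when $0<\|a\|<2$. Hence $a_\infty=\alpha e_\infty$, with $0<\alpha<2$ and $\|e_\infty\|=1$.

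By dominated convergence, $E\,\Omega_\infty(\operatorname{dist}(W,\{y_1,y_2\}))$ is differentiable wherever $y_1\ne y_2$. At $(0,-a_\infty)$, its gradient in $y_2$ vanishes by minimality. Consequently,
$$\delta\,\nabla_yG_\infty(0,a_\infty)=-\delta\,E\Big[\Omega_\infty'(\|W\|)\frac{W}{\|W\|}\,\mathbf 1\{e_\infty\cdot W>-\alpha/2\}\Big]=-\gamma\,e_\infty ,$$
where, by symmetry,
$$\gamma=\delta\,E\Big[\Omega_\infty'(\|W\|)\frac{e_\infty\cdot W}{\|W\|}\,\mathbf 1\{e_\infty\cdot W>\alpha/2\}\Big].$$
As $\alpha<2$, one has $0<\gamma\le\delta K<c_0$. From now on, $J$ is the function of Step 2 with this value of $\gamma$.

*Step 5: convergence to the limit problem.* Write $a_L=\alpha_Le_L$ with $\alpha_L=\|a_L\|$, and consider the pairs $\{t,t-L\alpha_Le\}$ with $\|e\|=1$. For $t$ in a bounded set and $L$ large, the first term in (A.15) equals $\Lambda(t)$. Moreover, $G_L(0,\alpha_Le)$ does not depend on $e$. Up to an additive constant, (A.15) is then
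$$J_L(t,e)=\Lambda(t)+\delta L\;E\Big[G_L\Big(\frac{t-M}{L},\alpha_Le\Big)-G_L(0,\alpha_Le)\Big].$$

By Steps 3 and 4, the functions $y\mapsto\delta L[G_L(y/L,\alpha_Le_\infty)-G_L(0,\alpha_Le_\infty)]$ converge to $-\gamma\,e_\infty\cdot y$ in $C^2$ on bounded sets. Also $G_L(y,\alpha_Le)=G_L(Qy,\alpha_Le_\infty)$ for any orthogonal $Q$ with $Qe=e_\infty$, and $Q$ can locally be chosen smooth in $e$. Since $EM=0$, it follows that $J_L\to J$ in $C^2$ on compact sets. In particular, $(t_\infty,e_\infty)$ minimizes $J$ and satisfies (A.14).

*Step 6: exact orthogonality.* Decompose
$$t_L=\tau_Le_1+t_L^\perp,\qquad e_L=\sin\theta_L\,e_1+\cos\theta_L\,e_L^\perp ,$$
where $|\theta_L|<\pi/2$, and where $t_L^\perp$ and the unit vector $e_L^\perp$ are orthogonal to $e_1$. By (A.14), $(\tau_L,\theta_L)\to(0,0)$. The functions
$$j_L(\tau,\theta)=J_L\big(\tau e_1+t_L^\perp,\ \sin\theta\,e_1+\cos\theta\,e_L^\perp\big)$$
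converge in $C^2$ near the origin to $\Lambda(\tau e_1+be_\infty)-\gamma(\tau\sin\theta+b\cos\theta)$. The Hessian of this limit at the origin is
$$\begin{pmatrix}\gamma/b+4\mu^2\eta''(b^2+\mu^2)&-\gamma\\-\gamma&\gamma b\end{pmatrix},$$
with determinant $4\gamma b\mu^2\eta''(b^2+\mu^2)>0$. So, for large $L$, $j_L$ is strictly convex on a fixed disc about the origin.

The model is invariant under $x_1\mapsto-x_1$, so that $j_L(-\tau,-\theta)=j_L(\tau,\theta)$. The unique minimizer of $j_L$ on the disc is therefore the origin. By optimality, $\tau_L=\theta_L=0$ for large $L$. Both centers then lie in $\{x_1=0\}$, which is the desired contradiction.

*Step 7: error rates.* For large $L$, every optimal pair thus consists of two distinct points of $\{x_1=0\}$, which cannot both be on the first axis. The cluster of $X$ depends only on $(X_2,\dots,X_p)$, which is independent of $M$. The error rate is therefore $1/2$.

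If $\psi$ is not concave, use the second core of Step 1. Since $\|Z_0\|<\mu$, the rule based on the sign of $X_1$ can only err on the halo. The Bayes error rate is then at most $\varepsilon\le\delta/\Omega(1)$, and $\delta$ can be taken arbitrarily small. ∎

## References

Bezdek, K., Connelly, R., 2002. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. J. Reine Angew. Math. 553, 221–236.

Bodmann, B.G., George, C.J., 2017. On the minimum of the mean-squared error in 2-means clustering. arXiv:1710.09693.

Csikós, B., 1998. On the volume of the union of balls. Discrete Comput. Geom. 20, 449–461.

Flury, B.A., 1990. Principal points. Biometrika 77, 33–41.

García-Escudero, L.Á., Gordaliza, A., 1999. Robustness properties of k means and trimmed k means. J. Amer. Statist. Assoc. 94, 956–969.

Kurata, H., 2008. On principal points for location mixtures of spherically symmetric distributions. J. Statist. Plann. Inference 138, 3405–3418.

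Kurata, H., Qiu, D., 2011. Linear subspace spanned by principal points of a mixture of spherically symmetric distributions. Comm. Statist. Theory Methods 40, 2737–2750.

Matsuura, S., Kurata, H., 2010. A principal subspace theorem for 2-principal points of general location mixtures of spherically symmetric distributions. Statist. Probab. Lett. 80, 1863–1869.

Matsuura, S., Kurata, H., 2011. Principal points of a multivariate mixture distribution. J. Multivariate Anal. 102, 213–224.

Pollard, D., 1981. Strong consistency of k-means clustering. Ann. Statist. 9, 135–140.

Ruwet, C., Haesbroeck, G., 2013. Classification performance resulting from a 2-means. J. Statist. Plann. Inference 143, 408–418.

Tarpey, T., Li, L., Flury, B.D., 1995. Principal points and self-consistent points of elliptical distributions. Ann. Statist. 23, 103–112.

Whitney, H., 1943. Differentiable even functions. Duke Math. J. 10, 159–160.

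Yamamoto, W., Shinozaki, N., 2000. Two principal points for multivariate location mixtures of spherically symmetric distributions. J. Japan Statist. Soc. 30, 53–63.
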